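# A Short Proof of the Finite-Sample Bounds for $l_1$-Regularized 2SLS with High-Dimensional Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu (2018, Theorem 2.1) bounds the $l_2$ and $l_1$ errors of two-stage least squares with a Lasso in each stage, allowing approximately sparse coefficients. The theorem assumes valid instruments, sub-Gaussian data, a restricted eigenvalue inequality for the ideal regressors, first-stage error bounds, growth conditions and a sufficiently large penalty. We give a short, self-contained proof with explicit constants that uses only part of these hypotheses. The accumulated first-stage error is treated as an approximation error instead of as noise. The proof then needs no comparison of Gram matrices, and both bounds follow from one deterministic inequality, obtained without a cone condition or a critical radius.

**JEL Classification:** C14, C31, C36

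**Keywords:** Lasso; endogeneity; two-stage least squares; generated regressors; oracle inequalities

## 1 Introduction

This paper aims to simplify the finite-sample theory of two-stage least squares (2SLS) with many endogenous regressors and many instruments. The main equation is

$$Y_i=\sum_{j=1}^pX_{ij}\beta_j^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where any regressor may be correlated with $\epsilon_i$. The $j$th regressor has a $1\times d$ vector of instruments $Z_{ij}$ and a first-stage equation

$$X_{ij}=Z_{ij}\pi_j^*+\eta_{ij},\qquad j=1,\dots,p.\tag{2}$$

We take $p,d\ge2$, and both may exceed $n$. Let $X^*$ be the matrix of ideal regressors $X^*_{ij}=Z_{ij}\pi_j^*$. The high-dimensional 2SLS estimator (H2SLS) estimates $X^*$ by a matrix $\hat X$ of Lasso fits and then runs a Lasso of $Y$ on $\hat X$.

Belloni, Chen, Chernozhukov and Hansen (2012) use a Lasso first stage when the main equation has fixed dimension. Lin, Feng and Li (2015) and Gold, Lederer and Tao (2020) let both stages be high-dimensional and exactly sparse, and verify a restricted eigenvalue or compatibility condition for the fitted design. Zhu (2018) covers approximate sparsity in both stages. Her Theorem 2.1 is our subject, and her proof is the only one we know of for that statement.

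That proof follows the framework of Negahban, Ravikumar, Wainwright and Yu (2012). It writes $Y=\hat X\beta^*+\xi$, so the noise $\xi$ contains the accumulated first-stage error $(X^*-\hat X)\beta^*$. Two difficulties result. First, the penalty must dominate $\hat X^T\xi/n$. This requires concentration of the column norms of $X^*$ and entrywise comparisons of Gram matrices (her Lemmas A.2 and A.4). Second, the curvature of the fitted design must be bounded below along the estimation error. This takes a cone inequality, a bound on the number of large coefficients, a critical radius and two nested case distinctions (her Lemmas A.1 and A.3).

We measure the second-stage fit against $X^*\beta^*$ instead of $\hat X\beta^*$. The vector $(\hat X-X^*)\beta^*$ then enters only through its length and is never multiplied by $\hat X^T$, which removes the first difficulty. The same comparison gives $|\hat\beta|_1\le4|\beta^*|_1$. With this bound, the assumed eigenvalue inequality for $X^*$ can simply be added to the optimality inequality, which removes the second. Since the penalty no longer has to dominate the accumulated error, the argument also applies to some penalties smaller than the theorem permits (Corollary 2.1).

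The individual tools are known. Carrying a bias in prediction norm is the usual treatment of misspecification in Lasso oracle inequalities (Bickel, Ritov and Tsybakov, 2009; Bühlmann and van de Geer, 2011, Chapter 6), and Quaini (2026, Lemma S5) allows such an error in generated responses. Loh and Wainwright (2012, 2015) absorb the slack in an eigenvalue inequality into the penalty by means of an $l_1$ radius. They impose the radius as a constraint, whereas here it follows from optimality. The capped sum $\sum_j(\tau\wedge|\beta_j^*|)$ is used as a measure of sparsity by Zhang and Zhang (2014). For the noise terms that remain, we keep the Hölder and Cauchy–Schwarz estimates of Zhu (2018). Our contribution is the combination that makes the other steps unnecessary.

Section 2 states the assumptions and results, and Section 3 lists questions left open. Appendices A and B contain all proofs, including the one concentration inequality we use.

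**Notation.** We write $|v|_q$ for the $l_q$ norm, $|S|$ for the size of a set, and $v_S$ for $v$ with its coordinates outside $S$ set to zero. For $a,b\in\mathbb R^n$, let $\langle a,b\rangle_n=a^Tb/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. The $n\times p$ matrices $X,X^*,\hat X,\eta$ have columns $X_j,X_j^*,\hat X_j,\eta_j$. The $n\times d$ matrix $Z_j$ has rows $Z_{ij}$ and columns $Z_{j,l}$. The sub-Gaussian norm is $|V|_\Psi=\sup_{r\ge1}r^{-1/2}(\mathbb E|V|^r)^{1/r}$. Maximum and minimum are written $\vee$ and $\wedge$. Throughout,

$$R:=|\beta^*|_1,\qquad D:=\hat X-X^*,\qquad u:=\eta\beta^*+\epsilon,$$

so that (1) and (2) give $Y=X^*\beta^*+u$.

## 2 High-dimensional 2SLS estimation

The first stage computes

$$\hat\pi_j\in\arg\min_{\pi\in\mathbb R^d}\ \tfrac12\|X_j-Z_j\pi\|_n^2+\lambda_{n,j}|\pi|_1,\qquad \hat X_j=Z_j\hat\pi_j.\tag{3}$$

Given $\lambda_n>0$, the H2SLS estimator is any

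$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \tfrac12\|Y-\hat X\beta\|_n^2+\lambda_n|\beta|_1.\tag{4}$$

No normalization of the columns of $\hat X$ is needed.

### 2.1 Finite sample bounds

Each assumption below is implied by the one with the same number in Zhu (2018). As there, $c^*,c_0',c_1,c_2$ are positive universal constants. Put

$$\sigma_{X^*}^2=\max_j\mathbb E\|X_j^*\|_n^2,\qquad \sigma_\epsilon^2=\mathbb E\|\epsilon\|_n^2,\qquad \kappa_2=\lambda_{\min}\big(\mathbb E[X^{*T}X^*/n]\big).$$

**Assumption 2.1.** The observations $(\epsilon_i,(\eta_{ij},Z_{ij})_{j\le p})$ are independent across $i$, and $\mathbb E\langle Z_{j,l},\epsilon\rangle_n=\mathbb E\langle Z_{j,l},\eta_{j'}\rangle_n=0$ for all $j,j',l$.

**Assumption 2.2.** For all $i,j,l$, we have $|\epsilon_i|_\Psi\le\rho_\epsilon$, $|\eta_{ij}|_\Psi\le\rho_\eta$, $|Z_{ijl}|_\Psi\le1$ and $|X_{ij}^*|_\Psi\le\rho_{X^*}$.

**Assumption 2.3.** We have $\kappa_2>0$. For a number $b_0\ge0$, with probability at least $1-2/p$,

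$$\|X^*\Delta\|_n^2\ge\frac{\kappa_2}2|\Delta|_2^2-c^*\frac{b_0\log p}{n}|\Delta|_1^2\qquad\text{for all }\Delta\in\mathbb R^p.\tag{5}$$

**Assumption 2.4.** For numbers $\tilde T_1,T_1\ge0$, with probability at least $1-c_1(p\vee d)^{-c_2}$,

$$\max_j|\hat\pi_j-\pi_j^*|_1\le\tilde T_1,\qquad \max_j\|\hat X_j-X_j^*\|_n\le T_1.\tag{6}$$

**Assumption 2.5.** The following growth conditions hold:

$$\frac{\log(pd)}n\le\frac14,\qquad 8e\rho_\epsilon^2\sqrt{\frac{\log p}n}\le\sigma_\epsilon^2,\qquad 8e\rho_\eta\tilde T_1\sqrt{\frac{\log(pd)}n}\le c_0'\sigma_{X^*}T_1.\tag{7}$$

**Remark.** Inequalities (5) and (6) are hypotheses of the original theorem too. There $b_0=\kappa_2(\tilde\rho_{X^*}^4/\kappa_2^2\vee1)$, where $\tilde\rho_{X^*}$ is a sub-Gaussian parameter for the rows of $X^*$, and $\tilde T_1,T_1$ are the expressions in Zhu's (9) and (10). We allow any values. We do not need her $l_2$ bound on $\hat\pi_j-\pi_j^*$, her growth condition $8e\rho_{X^*}^2\sqrt{\log p/n}\le\sigma_{X^*}^2$, or her Assumption 2.5(ii).

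The required penalty level is

$$T_0=\check c\,\max\left\{R\sigma_{X^*}T_1,\ \ \sigma_\epsilon T_1,\ \ \rho_{X^*}\rho_\eta R\sqrt{\frac{\log p}n},\ \ \rho_{X^*}\rho_\epsilon\sqrt{\frac{\log p}n}\right\}.\tag{8}$$

Set $\tau=\lambda_n/\kappa_2$, $S_\tau=\{j:|\beta_j^*|>\tau\}$ and $k_2=|S_\tau|$.

**Theorem 2.1** (Zhu, 2018; with explicit constants). *Take $\check c=180+4c_0'$, $c''=1/(17\vee6c^*)$ and $c_0^*=17$. Suppose that Assumptions 2.1–2.5 hold, that $\lambda_n\ge T_0$, and that*

$$\frac{|\beta^*|_1}{\lambda_n}\left(\frac{b_0\log p}n\vee T_1^2\right)\le c''.\tag{9}$$

*Then, with probability at least $1-6/p-c_1p^{-c_2}$, every solution of (4) satisfies*

$$|\hat\beta-\beta^*|_2\le c_0^*\left(\kappa_2^{-1}\sqrt{k_2}\,\lambda_n+\sqrt{\kappa_2^{-1}|\beta^*_{S_\tau^c}|_1\lambda_n}\right)=:\bar B,\tag{10}$$

$$|\hat\beta-\beta^*|_1\le4\left(\sqrt{k_2}\,\bar B+|\beta^*_{S_\tau^c}|_1\right).\tag{11}$$

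Section A.1 contains the proof. The probability is at least $1-c_1^*\exp(-c_2^*\log p)$ with $c_1^*=6+c_1$ and $c_2^*=1\wedge c_2$, which is the form in the original. Zhu leaves the universal constants unspecified, and her proof takes $\check c$ large and $c''$ small. A remark after our proof shows that any $c''$ will do when $T_1\le\sigma_{X^*}$.

### 2.2 A smaller regularization parameter

The next result is not needed for Theorem 2.1. It shows what is gained by keeping the accumulated first-stage error out of the noise. Write $\rho_u=\rho_\epsilon+R\rho_\eta$.

**Corollary 2.1** (of the proof). *Suppose that Assumptions 2.1–2.4 hold, that $\log(pd)\le n/4$, and that*

$$\lambda_n\ge32e\rho_u\left(\rho_{X^*}\sqrt{\frac{\log p}n}+\tilde T_1\sqrt{\frac{\log(pd)}n}\right),\qquad \lambda_n\ge6R\left(\frac{c^*b_0\log p}n\vee T_1^2\right).\tag{12}$$

*Then, with probability at least $1-6/p-c_1p^{-c_2}$, for every $S\subseteq\{1,\dots,p\}$,*

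$$|\hat\beta-\beta^*|_2\le\frac{16\sqrt{|S|}\,\lambda_n}{\kappa_2}+6\sqrt{\frac{\lambda_n|\beta^*_{S^c}|_1}{\kappa_2}}+\frac{12RT_1}{\sqrt{\kappa_2}}.\tag{13}$$

For example, let $L=\log(p\vee d)$, let $\beta^*$ have $s$ nonzero entries with $R\ge1$, and let $\rho_\epsilon,\rho_\eta,\rho_{X^*},b_0,\kappa_2^{-1}$ be bounded. Suppose the first stage has the usual orders for sparsity $k_1\ge1$, namely $T_1\asymp\sqrt{k_1L/n}$ and $\tilde T_1\asymp k_1\sqrt{L/n}$, and that $k_1^2L=O(n)$. Then (12) permits $\lambda_n\asymp R\sqrt{L/n}$, and (13) has order $R\sqrt{(s+k_1)L/n}$. In comparison, (10) with $\lambda_n\asymp T_0$ and $k_2=s$ has order $R\sqrt{sk_1L/n}$.

## 3 Future directions

We have reproved the finite-sample bounds for the H2SLS under a subset of the original hypotheses. Two questions are not addressed here. The data-driven penalty of Zhu (2018, Section 2.2) is designed to exceed $T_0$, and it would be useful to have a rule aimed at (12). We also have no lower bound showing that the last term of (13) is necessary.

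## A Appendix: Main proofs

In this appendix, $\lambda=\lambda_n$ and $v=\hat\beta-\beta^*$.

### A.1 Proof for Theorem 2.1

**Lemma A.1** (Deterministic bound). *Let $\kappa>0$ and $\delta,T\ge0$. Suppose that*

- *(a) $\|X^*\Delta\|_n^2\ge\frac\kappa2|\Delta|_2^2-\delta|\Delta|_1^2$ for all $\Delta\in\mathbb R^p$;*
- *(b) $\max_j\|D_j\|_n\le T$;*
- *(c) $\max_j|\langle\hat X_j,u\rangle_n|\le\lambda/4$;*
- *(d) $R(\delta\vee T^2)\le\lambda/6$.*

*Then, for every $S\subseteq\{1,\dots,p\}$,*

$$\frac\kappa8|v|_2^2+\frac{5\lambda}4|v|_1\le\frac{32|S|\lambda^2}\kappa+4\lambda|\beta^*_{S^c}|_1+17R^2T^2.\tag{14}$$

**Proof.** Put $f=\hat X\hat\beta-X^*\beta^*$ and $M=\sum_j(|v_j|\wedge|\beta_j^*|)$. By (b) and the triangle inequality, $\|D\beta\|_n\le T|\beta|_1$ for every $\beta$.

The residuals in (4) at $\hat\beta$ and $\beta^*$ are $u-f$ and $u-D\beta^*$, and $f-D\beta^*=\hat Xv$. Comparing the objective at these two points gives

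$$\|f\|_n^2\le\|D\beta^*\|_n^2+2\langle\hat Xv,u\rangle_n+2\lambda\big(|\beta^*|_1-|\hat\beta|_1\big).$$

By (c), the middle term is at most $\lambda|v|_1/2$. Add $3\lambda|v|_1/2$ to both sides and use $|v_j|+|\beta_j^*|-|\beta_j^*+v_j|\le2(|v_j|\wedge|\beta_j^*|)$ to get

$$\|f\|_n^2+\frac{3\lambda}2|v|_1\le R^2T^2+4\lambda M.\tag{15}$$

Since $M\le R$ and $R^2T^2\le\lambda R/6$, this gives $|v|_1\le3R$, and so $|\hat\beta|_1\le4R$.

Next, $X^*v=f-D\hat\beta$. By (a), (d) and these two $l_1$ bounds,

$$\frac\kappa4|v|_2^2\le\|f\|_n^2+\|D\hat\beta\|_n^2+\frac\delta2|v|_1^2\le\|f\|_n^2+16R^2T^2+\frac\lambda4|v|_1.\tag{16}$$

Adding (15) and (16) cancels $\|f\|_n^2$ and leaves

$$\frac\kappa4|v|_2^2+\frac{5\lambda}4|v|_1\le17R^2T^2+4\lambda M.$$

For $j\in S$, the $j$th term of $4\lambda M$ is at most $4\lambda|v_j|\le\kappa v_j^2/8+32\lambda^2/\kappa$. For $j\notin S$, it is at most $4\lambda|\beta_j^*|$. Summing over $j$ proves (14). $\square$

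**Proof of Theorem 2.1.**

*The noise.* Since $|\cdot|_\Psi$ is a norm, the entries of $\eta\beta^*$ and $u$ have sub-Gaussian norms at most $R\rho_\eta$ and $\rho_u=\rho_\epsilon+R\rho_\eta$, respectively. By Assumption 2.1, $\langle Z_{j,l},\eta\beta^*\rangle_n$ and $\langle Z_{j,l},u\rangle_n$ have mean zero. Hence so does $\langle X_j^*,u\rangle_n$. Apply Lemma B.1 with $m=p$, $pd$ and $p$ in turn, using the first two conditions in (7). This gives

$$\max_j|\langle X_j^*,u\rangle_n|\le8e\rho_{X^*}\rho_u\sqrt{\frac{\log p}n},\qquad \max_{j,l}|\langle Z_{j,l},\eta\beta^*\rangle_n|\le8eR\rho_\eta\sqrt{\frac{\log(pd)}n},\qquad \|\epsilon\|_n^2\le2\sigma_\epsilon^2,\tag{17}$$

except with probability at most $2/p+2/(pd)+2/p^2\le4/p$. Thus (5), (6) and (17) hold together with probability at least $1-6/p-c_1p^{-c_2}$. We work on that event.

Since $\hat X_j=X_j^*+D_j$ and $D_j=Z_j(\hat\pi_j-\pi_j^*)$,

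$$|\langle\hat X_j,u\rangle_n|\le|\langle X_j^*,u\rangle_n|+\tilde T_1\max_l|\langle Z_{j,l},\eta\beta^*\rangle_n|+T_1\|\epsilon\|_n\le\big(16e+c_0'+\sqrt2\big)\frac{T_0}{\check c}\le\frac\lambda4.$$

Here we used (17), the last condition in (7), definition (8), and $16e+\sqrt2<45$. This is (c) of Lemma A.1. With $\kappa=\kappa_2$, $\delta=c^*b_0\log p/n$ and $T=T_1$, conditions (a), (b) and (d) follow from (5), (6) and (9).

*The first-stage term.* Write $a=|\beta^*_{S_\tau^c}|_1$. The smallest eigenvalue of a symmetric matrix is at most any diagonal entry, so $\kappa_2\le\sigma_{X^*}^2$. Therefore $\lambda\ge\check cR\sigma_{X^*}T_1$ gives $17R^2T_1^2\le\lambda^2/\kappa_2=\lambda\tau$. Condition (9) gives $17R^2T_1^2\le\lambda R$. Since $x\mapsto\tau\wedge x$ is subadditive on $[0,\infty)$,

$$\frac{17R^2T_1^2}{\lambda}\le\tau\wedge R\le\sum_j(\tau\wedge|\beta_j^*|)=k_2\tau+a.\tag{18}$$

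*Conclusion.* Take $S=S_\tau$ in (14), divide by $\lambda$, and insert (18):

$$\frac{|v|_2^2}{8\tau}+\frac54|v|_1\le33k_2\tau+5a.\tag{19}$$

Hence $|v|_2^2\le264k_2\tau^2+40\tau a$, which implies (10) because $264<17^2$. Also $|v|_1\le27k_2\tau+4a$, which implies (11) because $\sqrt{k_2}\,\bar B\ge17k_2\tau$. $\square$

**Remark** (Arbitrary $c''$). Suppose $T_1\le\sigma_{X^*}$, which is the inequality Zhu's proof draws from her Assumption 2.5(ii). Then $RT_1^2\le\lambda/\check c\le\lambda/17$, so (18) holds whatever the constant $c''$ in (9). Put $K=1\vee6c^*c''$. Since $\|X^*\Delta\|_n^2\ge K^{-1}\|X^*\Delta\|_n^2$, Lemma A.1 applies with $\kappa_2/K$ and $\delta/K$ in place of $\kappa$ and $\delta$. This gives (19) with $K\tau$ in place of $\tau$ and the same $k_2$ and $a$. Thus (10) and (11) hold with $c_0^*=17K$.

### A.2 Proof for Corollary 2.1

Keep the first bound in (17). Lemma B.1 with $m=pd$ also gives $\max_{j,l}|\langle Z_{j,l},u\rangle_n|\le8e\rho_u\sqrt{\log(pd)/n}$, except with probability at most $2/(pd)$. These two bounds, (5) and (6) hold together with at least the stated probability. On that event, the first condition in (12) gives

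$$|\langle\hat X_j,u\rangle_n|\le|\langle X_j^*,u\rangle_n|+\tilde T_1\max_l|\langle Z_{j,l},u\rangle_n|\le\lambda/4.$$

The second condition in (12) is (d), so Lemma A.1 applies with $\kappa=\kappa_2$, $\delta=c^*b_0\log p/n$ and $T=T_1$. Drop the $l_1$ term on the left of (14), multiply by $8/\kappa_2$, and take square roots. Since $\sqrt{256}=16$, $\sqrt{32}<6$ and $\sqrt{136}<12$, we obtain (13). $\square$

## B Technical lemma

The following form of Bernstein's inequality and its proof are standard; see Vershynin (2012) and Zhu (2018, Lemma B.1).

**Lemma B.1.** *Let $(W_i,W_i')$, $i=1,\dots,n$, be independent pairs with $|W_i|_\Psi\le\rho$ and $|W_i'|_\Psi\le\rho'$. If $0<\log m\le n/4$, then*

$$\mathbb P\left(\big|\langle W,W'\rangle_n-\mathbb E\langle W,W'\rangle_n\big|>8e\rho\rho'\sqrt{\frac{\log m}n}\right)\le\frac2{m^2}.$$

**Proof.** The claim is trivial if $\rho\rho'=0$. Otherwise put $U_i=W_iW_i'/(2e\rho\rho')$. By Cauchy–Schwarz, $\mathbb E|U_i|^r\le(r/e)^r\le r!$ for all integers $r\ge1$. So for $|t|\le1/2$,

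$$\mathbb Ee^{tU_i}\le1+t\,\mathbb EU_i+\sum_{r\ge2}|t|^r\le\exp\big(t\,\mathbb EU_i+2t^2\big).$$

Take $t=\sqrt{\log m/n}$. By independence and Markov's inequality, each of the two events $\pm\sum_i(U_i-\mathbb EU_i)>4nt$ has probability at most $\exp(-4nt^2+2nt^2)=m^{-2}$. $\square$

## References

Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80, 2369–2429.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37, 1705–1732.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217, 79–111.

Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association* 110, 270–288.

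Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40, 1637–1664.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* 16, 559–616.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* 27, 538–557.

Quaini, A. (2026). Orthogonal inference for machine learning forecasts. arXiv:2611.33187.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* 76, 217–242.

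Zhu, Y. (2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *Journal of Econometrics* 202, 196–213.
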